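# A Symmetric Surrogate and a Short Proof of Dominant Truthfulness for Information Elicitation

Claude

*Autonomous unpublished manuscript*

We revisit the theorem of Liu and Chen that binary signals and predictions can be elicited in dominant strategy, without verification, from finitely many tasks. We ask: *Can it be proved without learning anyone's error rates?* It can. A product of three differences of peer reports has conditional mean proportional to $2y-1$, where $y$ is the ground truth. This identity gives a payment whose expectation is exactly a square times the true score. All three conclusions of the theorem follow, with no approximation error, for every strictly proper scoring rule, from six agents and eight auxiliary tasks. Our payment differs from that of the original *dominant truth serum* (DTS). Some change is necessary, because one of the three conclusions is false for DTS. We give a short proof of the other two for DTS itself.

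## 1 INTRODUCTION

A forecaster whose predictions will be checked can be paid by a strictly proper scoring rule, which makes honesty her unique best choice [Gneiting and Raftery, 2007]. A grader or data labeler is often never checked. Peer prediction pays her by comparing her reports with other people's, and it typically makes honesty optimal only when they are honest too [Miller et al., 2005].

Liu and Chen [2018] designed DTS to remove this dependence. Their main theorem (Theorem 4.5 there) concerns $N$ agents, $K$ auxiliary tasks, a threshold $\kappa$ and a strictly proper scoring rule $S$. It asserts that, for small $\kappa$ and large $K$ and $N$, truthful reporting is:

1. dominant when signals are elicited;
2. dominant when predictions are elicited and $S$ is strictly concave and Lipschitz;
3. $\epsilon$-dominant, with $\epsilon=O(1/N+\sqrt{\log K/K})$, when predictions are elicited and $S$ is Lipschitz.

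Their proof assumes that the peers' reports are informative on average, with margin $2\kappa$. It solves three moment equations for the peers' error rates and bounds two kinds of sampling error. It then carries these errors through the solution and the score, and compares them with the cost of lying. This suggests a question:

*Can dominant truthfulness be obtained from an identity, with no error analysis?*

We show that it can. The whole argument is Lemmas 3.1 and 3.2 and Theorem 4.1, and it uses only linearity of expectation and independence. It gives (1)–(3) with $\epsilon=0$, with no threshold and no concavity or Lipschitz condition. Two short supplements show that the incentive is strict under Liu and Chen's assumption, and that the expected payment can be made to converge to the true score.

This argument is for a modified serum. For the unmodified DTS we prove (1) and (3) under Liu and Chen's assumption, with the logarithm removed from (3). We do not prove (2) for DTS, because it fails even when the peers are perfectly informed and honest. We also show that DTS needs the assumption for (1) and (3).

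Section 2 sets up the model. Section 3 proves the identity, and Section 4 turns it into a mechanism. Section 5 treats the original DTS, and Section 6 concludes. The counterexamples are verified in the Appendix.

### 1.1 Related work

The model and the goal are from [Liu and Chen, 2018]. So is the idea of de-biasing a peer's report inside a scoring rule, which builds on [Natarajan et al., 2013]. The journal version [Liu et al., 2022] needs less knowledge of the prior but still estimates error rates. Our numbered references and counterexamples concern the 2018 version.

The closest work in technique is the determinant mechanism of [Kong, 2020]. We take from it the device of multiplying independent unbiased estimates to obtain a square. That mechanism is dominantly truthful for binary signals with two agents and four tasks, and it needs no prior. It does not give the theorem studied here: it does not elicit predictions, and an agent who flips all her signals earns as much as an honest one. Its task complexity is studied in [Aznag et al., 2026, Kong, 2026], and deviations across tasks in [Frongillo, 2026]. Both [Kong, 2020] and [Zheng et al., 2021] already describe the finite-task guarantee of surrogate scoring as approximate. Proposition 5.2 shows that for DTS this cannot be improved.

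Three further ingredients are known. Subtracting a report on an unrelated task is due to [Dasgupta and Ghosh, 2013]. The unconditional mean of our statistic is the third-order covariance that [Jaffe et al., 2015] use to evaluate classifiers without labels. Extracting a fair bit from two unequal biased bits is the trick of [von Neumann, 1951]. We have not seen these combined to give an exact multiple of a proper score.

## 2 OUR MODEL

### 2.1 Model of information

Tasks are independent and identically distributed. Each has a ground truth $y\in\{0,1\}$ with $\mathcal P_s:=\Pr[y=s]\in(0,1)$. As in [Liu and Chen, 2018], the designer knows this prior, and

$$\beta:=\mathcal P_1-\mathcal P_0\neq0 .$$

An agent $i$ who is given a task observes a signal $s_i\in\{0,1\}$ and forms the posterior $p_i=\Pr[y=1\mid s_i]$. Signals are mutually independent given $y$. Their error rates are unknown to the designer and may differ across agents. Signals are Bayesian informative: $p_i>\mathcal P_1$ if $s_i=1$, and $p_i<\mathcal P_1$ if $s_i=0$.

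The truthful report $I_i$ is $s_i$ in *signal elicitation* and $p_i$ in *prediction elicitation*. We extend a scoring rule $S(a,y)\ge0$ affinely in its second argument:

$$S(a,q):=(1-q)\,S(a,0)+q\,S(a,1),\qquad q\in\mathbb R .$$

The rule is *strictly proper* if $S(I_i,p_i)>S(a,p_i)$ for every report $a\neq I_i$. Examples are the Brier score $1-(a-y)^2$ for predictions and the 1/Prior score $\mathbf 1(a=y)/\mathcal P_a$ for signals. Put $M:=\sup_{a,\,y\in\{0,1\}}S(a,y)$. This is finite, since for predictions properness gives $S(a,y)\le S(y,y)$.

### 2.2 Model of elicitation with peer reports

Each task goes to three agents. An agent sees her own tasks and nothing else about the assignment. Fix an agent $i$ and condition throughout on the set of her tasks. The other agents are her *peers*, and the $K$ tasks she was not given are *auxiliary*.

Each peer chooses an arbitrary, possibly randomized, reporting rule and applies it independently to each of his signals. Liu and Chen use this strategy space implicitly when they attach error rates to reports. Agent $i$ herself may use any strategy, including one that looks at all her signals together.

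The designer turns each report into a *bit*. A reported signal is its own bit, and a reported prediction $a$ becomes a Bernoulli$(a)$ draw. Since $y$ is binary, the bit of peer $j$ satisfies

$$\Pr[\text{bit}=1\mid y]=e_j+d_j\,y$$

for some $e_j\in[0,1]$ and some *slope* $d_j\in[-1,1]$. Let $e$ and $d$ be the averages of $e_j$ and $d_j$ over the peers. In Liu and Chen's notation $d=1-e_{0,z}-e_{1,z}$, and the assumption in their proof is $|d|\ge2\kappa$, where $\kappa\in(0,1)$.

The goal is that truthful reporting be a best response to every profile of peer strategies, and the only best response when the peers are informative.

## 3 A SYMMETRIC SURROGATE SCORING RULE

In this section, suppose each task $t$ carries three bits $u_t,v_t,w_t$ that are independent given $y_t$, with unknown slopes $d_u,d_v,d_w$. The vectors $(y_t,u_t,v_t,w_t)$ are i.i.d. across tasks. We want to score a report on task $0$.

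### 3.1 A symmetric reference

Using two further tasks, define

$$X:=(u_1-u_2)(v_1-v_2)(w_0-w_1)\in\{-1,0,1\}.\tag{1}$$

**Lemma 3.1.** *$\mathbb E[X\mid y_0]=c\,(2y_0-1)$, where $c:=\mathcal P_0\mathcal P_1d_ud_vd_w$. Hence $\mathbb E[X]=\theta$, where $\theta:=\beta c$.*

*Proof.* Given $y_0,y_1,y_2$, the three factors of $X$ are independent, so

$$\mathbb E[X\mid y_0,y_1,y_2]=d_ud_vd_w\,(y_1-y_2)^2\,(y_0-y_1).$$

Only $(y_1,y_2)=(0,1)$ and $(1,0)$ contribute, each with probability $\mathcal P_0\mathcal P_1$. They give $c\,y_0$ and $c\,(y_0-1)$. Finally, $\mathbb E[2y_0-1]=\beta$. □

### 3.2 The scoring rule

Let $X'$ and $X''$ be copies of (1), each computed from three fresh tasks. Score the report $a$ by

$$\varphi(a):=\frac{X''}{2}\Big[X'\big(S(a,1)+S(a,0)\big)+\beta X\big(S(a,1)-S(a,0)\big)\Big].\tag{2}$$

**Lemma 3.2.** *$\mathbb E[\varphi(a)\mid y_0]=\theta^2\,S(a,y_0)$ for every $a$.*

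*Proof.* Given $y_0$, the variables $X''$, $X'$ and $\beta X$ are independent, with means $\theta$, $\theta$ and $\theta(2y_0-1)$. So the conditional mean of (2) is

$$\frac{\theta^2}{2}\Big[S(a,1)+S(a,0)+(2y_0-1)\big(S(a,1)-S(a,0)\big)\Big]=\theta^2S(a,y_0).\qquad\square$$

## 4 AN EXACT DOMINANT TRUTH SERUM

It remains to supply the three bits. Drawing them from disjoint pools of agents makes them conditionally independent.

**Mechanism 1** (Exact serum, for $N\ge6$)

1. Split the agents uniformly at random into three pools whose sizes differ by at most one.
2. Give each task to one uniformly random member of each pool, making all draws independently.
3. To score a report $a$ of agent $i$, call its task $0$. Let $u$ denote bits from her pool, and let $v,w$ denote bits from the other two pools in a fixed order. Compute $X$ from task $0$ and her first two auxiliary tasks, and $X',X''$ from the next six. Pay $\varphi(a)$. (If $K<8$, pay $0$.)

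As in DTS, each task goes to a uniformly random triple of agents, and an agent receives the sum of her scores.

### 4.1 Truth-telling is dominant

**Theorem 4.1.** *Let $N\ge6$ and $K\ge8$, and let $S$ be any strictly proper scoring rule for signals or predictions. Fix any strategies of the peers. Given all her signals, agent $i$'s expected score for reporting $a$ on a task is*

$$\lambda\,S(a,p_i),$$

*where $\lambda\ge0$ does not depend on her signals or reports. Hence truthful reporting is a dominant strategy, and it is her only best response whenever $\lambda>0$.*

*Proof.* Condition on the pools. On each auxiliary task, the three reporters are independent uniform draws from the pools with $i$ removed. Their bits are therefore independent given the ground truth, and each slope is the average of $d_j$ over the peers in that pool. From task $0$ the score uses only the bit $w_0$, which is drawn in the same way as $w_1$. So Lemma 3.2 applies.

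Given $y_0$, all these bits are independent of agent $i$'s signals, so her expected score is $\theta^2S(a,p_i)$. Averaging over the pools gives the formula with $\lambda=\mathbb E[\theta^2]$. The report $a$ enters none of her other scores, so strict properness of $S$ finishes the proof. □

This proves conclusions (1)–(3) for Mechanism 1, with $\epsilon=0$.

### 4.2 Weak and strict dominance

If the peers are truthful, every $d_j$ is positive, so $\lambda>0$ for every $N\ge6$. The incentive is also strict under Liu and Chen's assumption, which allows slopes of both signs. Put

$$\tau:=\tfrac12|\beta|\,\mathcal P_0\mathcal P_1\kappa^3 .$$

**Lemma 4.2.** *If $|d|\ge2\kappa$, then $|\theta|\ge2\tau$ with probability at least $1-24/(\kappa^2N)$ over the pools. In particular, $\lambda>0$ once $N>24/\kappa^2$.*

*Proof.* Given its size, each pool with $i$ removed is a uniformly random set of peers. That size is at least $\lfloor N/3\rfloor-1\ge N/8$. The pool's slope therefore has mean $d$ and variance at most $8/N$. By Chebyshev's inequality, all three slopes are within $\kappa$ of $d$ with the stated probability. Each then has absolute value at least $\kappa$. □

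### 4.3 Recovering the true score

Liu and Chen also want the expected payment to approach the true score, so that it measures the quality of a report. This amounts to $\lambda\to1$, and we can arrange it without losing exact dominance. Let $g(x)=1/x$ if $|x|>\tau$, and $g(x)=0$ otherwise.

**Theorem 4.3.** *Let $n\ge1$ and $K\ge3n+5$. In (2), replace $X''$ by $g(\bar X)$, where $\bar X$ is the average of $n$ copies of (1) computed from fresh auxiliary tasks. Then Theorem 4.1 still holds, with $\lambda>0$ for the same peer strategies as before. If $|d|\ge2\kappa$, then also*

$$|\lambda-1|\le\frac1\tau\left(\frac1{\sqrt n}+\frac{24}{\kappa^2N}\right).$$

*Proof.* Fix the pools. The proof of Lemma 3.2 now gives the factor $\mu:=\theta\,\mathbb E[g(\bar X)]$ in place of $\theta^2$. Let $\alpha_+,\alpha_-,\alpha_0$ be the probabilities that $X=1,-1,0$, so that $\theta=\alpha_+-\alpha_-$.

Pair each outcome of the $n$ copies with its negative. Since $g$ is odd, an outcome with $k$ entries $1$ and $l<k$ entries $-1$ contributes, together with its partner,

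$$g\Big(\frac{k-l}{n}\Big)\,\alpha_0^{\,n-k-l}(\alpha_+\alpha_-)^l\big(\alpha_+^{\,k-l}-\alpha_-^{\,k-l}\big)$$

to $\mathbb E[g(\bar X)]$. Outcomes with $k=l$ contribute nothing. Each term is zero or has the sign of $\theta$, and the term with $k=n$ is nonzero if $\theta\ne0$. Thus $0\le\mu\le1/\tau$, with $\mu>0$ exactly when $\theta\neq0$.

If $|\theta|\ge2\tau$, then $|\theta g(x)-1|\le|x-\theta|/\tau$ in both cases of the definition of $g$. Since $\bar X$ has mean $\theta$ and variance at most $1/n$, this gives $|\mu-1|\le1/(\tau\sqrt n)$. For all other pools, $|\mu-1|\le1/\tau$. Now average over the pools and apply Lemma 4.2. □

## 5 THE ORIGINAL SERUM

We now turn to DTS as Liu and Chen define it. For $m\in\mathbb R^3$ with $m_2\ne m_1^2$, put

$$R(m):=\frac{m_3-m_1m_2}{m_2-m_1^2},\qquad D(m):=\frac{2m_1-R(m)}{\beta}.$$

**Mechanism 2** (DTS [Liu and Chen, 2018], for $N\ge4$)

1. Give each task independently to a uniformly random ordered triple of distinct agents.
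2. For $k=1,2,3$, let $m_k$ be the fraction of agent $i$'s $K$ auxiliary tasks whose first $k$ bits all equal $1$.
3. To score her report $a$, let $z$ be the bit of a random one of the other two agents on that task. If $D(m)$ is defined and $|D(m)|>\kappa$, pay $S(a,\hat y)$, where $\hat y:=\mathcal P_1+(z-m_1)/D(m)$. Otherwise pay $0$.

**Remark 1.** *This is their mechanism in other notation. Their estimates (11) and (12) are $\tilde e_0=(\mathcal P_1R-m_1)/\beta$ and $1-\tilde e_1=(m_1-\mathcal P_0R)/\beta$. Hence $1-\tilde e_0-\tilde e_1=D$ and $m_1=\tilde e_0+\mathcal P_1D$, and their score (5) equals $S(a,(z-\tilde e_0)/D)=S(a,\hat y)$. They leave the case $m_2=m_1^2$ unspecified, and we treat it as uninformative.*

Write $U(a)$ for agent $i$'s expected score under Mechanism 2, given her signals.

### 5.1 Conclusions (1) and (3)

**Theorem 5.1.** *There is a constant $C$, depending only on $\kappa$ and the prior, such that whenever $|d|\ge2\kappa$,*

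$$|U(a)-S(a,p_i)|\le\epsilon:=CM\Big(\frac1N+\frac1{\sqrt K}\Big)\qquad\text{for all }a.$$

*Hence, for every strictly proper $S$, no misreport gains more than $2\epsilon$. For signals, truthful reporting is strictly optimal once $2\epsilon<S(s_i,p_i)-S(1-s_i,p_i)$ for both values of $s_i$.*

*Proof.* Let $x:=\mathbb E[z\mid y]=e+dy$ and $m^*:=(\mathbb Ex,\mathbb Ex^2,\mathbb Ex^3)$. From $(x-e)(x-e-d)=0$ we get $\operatorname{Cov}(x^2,x)=(2e+d)\operatorname{Var}x$, and $\operatorname{Var}x=\mathcal P_0\mathcal P_1d^2>0$. So $R(m^*)=2e+d$ and $D(m^*)=d$. With $m^*$ in place of $m$, the variable $\hat y=(z-e)/d$ would have conditional mean $y$, and the expected score would be exactly $S(a,p_i)$.

The score has the form $W_0(m,z)S(a,0)+W_1(m,z)S(a,1)$. The weights are bounded by $1+1/\kappa$ for $m\in[0,1]^3$, and they are smooth on the open set where $D$ is defined and $|D|>\kappa$. As $(e,e+d)$ ranges over $[0,1]^2$ subject to $|d|\ge2\kappa$, the point $m^*$ stays in a compact subset of that open set. So there is a constant $C'$, depending only on $\kappa$ and the prior, with

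$$|W_s(m,z)-W_s(m^*,z)|\le C'\,\|m-m^*\|_1\qquad\text{for all }m\in[0,1]^3 .$$

This follows from the mean value theorem within a fixed distance of $m^*$, and from boundedness beyond that distance.

Finally, $m_k^*$ is the average of $\mathbb E\prod_{r\le k}(e_{j_r}+d_{j_r}y)\in[0,1]$ over all $k$-tuples of peers. The mean $\mathbb E[m_k]$ is the same average over tuples without repetition. At most a fraction $\binom k2/(N-1)$ of tuples have a repetition, and $\operatorname{Var}m_k\le1/(4K)$. Therefore

$$\mathbb E\|m-m^*\|_1\le\frac4{N-1}+\frac3{2\sqrt K}.$$

Multiplying by $2C'M$ bounds $|U(a)-S(a,p_i)|$. □

The first paragraph of the proof also gives Liu and Chen's limiting statement (their Theorem 4.4), in which the error rates are taken to be exact and nothing is paid when $d=0$.

### 5.2 Why the mechanism has to change

**Proposition 5.2.** *Fix the prior and $\kappa\in(0,1)$, and let both of agent $i$'s error rates be positive. Under Mechanism 2, the following hold for all sufficiently large $K$, uniformly in $N\ge4$.*

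*(a) With the Brier score, truthful reporting is not a best response to truthful peers who observe $y$ exactly (so that $d=1$).*

*(b) With the Brier score, against peers who always report $1/2$, her gain from misreporting is at least a positive constant independent of $K$.*

*(c) With the 1/Prior score, there are peer strategies with $d=0$ against which a constant report is strictly better than truthful reporting.*

The proof is in the Appendix. The Brier score is strictly concave and Lipschitz, so part (a) refutes conclusion (2) for DTS. Liu and Chen's argument takes the loss from a misreport to be at least linear in $|a-p_i|$. For the Brier score the loss is $(a-p_i)^2$, so any bias in the estimates moves the optimal report. Parts (b) and (c) show that, for DTS, conclusions (3) and (1) need an informativeness assumption. Theorem 4.1 needs none.

## 6 DISCUSSIONS AND CONCLUDING REMARKS

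**Knowing only the likelier label.** For signals, the sign of $\beta$ is all the designer needs. By Lemma 3.1, the payment $\operatorname{sign}(\beta)\,a\,X''(X-X')$ has conditional mean $2|\beta|c^2\,a\,(y_0-\mathcal P_1)$. Reporting $a=s_i$ maximizes its expectation, strictly so when $c\neq0$.

**Size of payments.** The score (2) lies in $[-M,M]$, so adding $M$ makes it nonnegative. The multiplier $\theta^2$ is at most $1/108$, so the incentive is small relative to the range of payments. We have not tried to optimize variance or the numbers of agents and tasks.

**Correlated signals.** Like Liu and Chen's main theorem, our results assume conditionally independent signals. We make no claim about their separate extension to correlated signals.

**Conclusion.** Dominant truthfulness does not require accurate estimates of the peers' error rates. It is enough that the unknown rates enter the expected payment only through a nonnegative factor, and the reference (1) achieves this with finitely many tasks.

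## APPENDIX

### PROOF OF PROPOSITION 5.2

In each example the peers are identical, so nothing depends on $N$. Let $G$ be the event that $D(m)$ is defined and $|D(m)|>\kappa$. It depends only on the auxiliary tasks. Since $S(a,\cdot)$ is affine, whenever $\Pr[G]>0$ we have

$$U(a)=\Pr[G]\,S(a,q),\qquad q:=\mathbb E[\hat y\mid G,s_i].$$

For the Brier score, $S(a,q)=1-q+q^2-(a-q)^2$. Agent $i$'s two possible posteriors lie in $(0,1)$, on opposite sides of $\mathcal P_1$. So under the Brier score, reporting $p_i$ is optimal only if $q=p_i$.

**(a)** Every peer bit equals the ground truth. Thus $m_1=m_2=m_3$, and $R(m)=1$ unless $m_1\in\{0,1\}$. Let $\xi:=(2m_1-1)/\beta$. It is bounded by $1/|\beta|$, has mean $1$, and has variance $\sigma^2/K$ with $\sigma^2=4\mathcal P_0\mathcal P_1/\beta^2$. On $G$ we have $D(m)=\xi$ and $2\hat y-1=(2y-1)/\xi$, so

$$2q-1=(2p_i-1)\,\mathbb E[1/\xi\mid G].$$

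Fix $\delta\in(0,1)$, independent of $K$, so small that $|\xi-1|\le\delta$ implies $G$. By Hoeffding's inequality, $\Pr[|\xi-1|>\delta]\le2\exp(-\gamma K)$ for some $\gamma>0$. When $|\xi-1|\le\delta$,

$$\frac1\xi-1=(1-\xi)+\frac{(1-\xi)^2}{\xi}\ge(1-\xi)+\frac{(1-\xi)^2}2 .$$

Since $\xi$ is bounded and $|1/\xi|\le1/\kappa$ on $G$, it follows that

$$\mathbb E\big[\mathbf 1_G\,(1/\xi-1)\big]\ge\frac{\sigma^2}{2K}-O\big(\exp(-\gamma K)\big),$$

which is positive for large $K$. Then $\mathbb E[1/\xi\mid G]>1$. At least one of the two posteriors differs from $1/2$, and for that posterior $q\ne p_i$.

**(b)** The peer bits are independent fair coins, independent of $y$. Write $D=-T/(\beta V)$, where

$$V:=m_2-m_1^2,\qquad T:=m_3-3m_1m_2+2m_1^3 .$$

Both $V$ and $T$ vanish at $\mathbb E[m]=(\frac12,\frac14,\frac18)$, and the Jacobian of $(V,T)$ has rank two there. For independent fair bits $z_1,z_2,z_3$, the vector $(z_1,z_1z_2,z_1z_2z_3)$ has nonsingular covariance. By the central limit theorem and the delta method, $\sqrt K\,(V,T)$ converges in law to a nondegenerate Gaussian. Hence

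$$\Pr[G]=\Pr\big[V\neq0,\ |T|>\kappa|\beta V|\big]\longrightarrow\rho>0 .$$

The bit $z$ is independent of $m$ and $s_i$, so

$$|q-\mathcal P_1|\le\frac{\mathbb E|m_1-\frac12|}{\kappa\Pr[G]}\longrightarrow0 .$$

The gain from reporting $\mathcal P_1$ instead of $p_i$ therefore tends to $\rho\,(p_i-\mathcal P_1)^2>0$.

**(c)** Fix $K$ with $1-2/K>\kappa$. Let each peer ignore his signal and report $0$ with probability $\eta$, and $1$ otherwise. For either value of $s_i$,

$$U(1)-U(0)=\frac{h(\eta)}{\mathcal P_0\mathcal P_1},\qquad h(\eta):=\mathbb E\Big[\mathbf 1_G\,\frac{1-\eta-m_1}{D(m)}\Big].$$

We expand $h$ as $\eta\to0$, according to the zeros among the $3K$ auxiliary bits.

- If there is no zero, $D(m)$ is undefined and the contribution is $0$.
- Two or more zeros occur with probability $O(\eta^2)$, and the integrand is bounded by $1/\kappa$.
- A single zero in the second or third position of a task has probability $O(\eta)$ and leaves $m_1=1$. It contributes $O(\eta^2)$.
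- A single zero in a first position has probability $K\eta+O(\eta^2)$. It gives $m_1=m_2=m_3=1-1/K$ and $D(m)=(1-2/K)/\beta$, so $G$ occurs.

Thus $h(\eta)=\beta\eta/(1-2/K)+O(\eta^2)$, which is nonzero for small $\eta>0$. The same report is then strictly optimal after both signals. □
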